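# THE LOCKING LIMIT AND THE EXACT WORST-CASE ORDER OF THE LEAST-SQUARES PENALTY METHOD FOR MODEL BOUNDARY CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the direct least-squares penalty method for optimal control, the squared residual of the state equation, divided by a parameter $\epsilon$, is added to the cost. The known abstract estimate guarantees half of the optimal order and does not decide when locking occurs. We settle both questions for Neumann, energy-norm Dirichlet, and $L^2$ Dirichlet boundary control of $-\Delta\phi+\phi=g$ on convex polygons and polyhedra, using Lagrange and Raviart–Thomas elements of any order $k$.

For $g=0$, a nonzero optimal control, and quasi-uniform meshes, the method converges if and only if $\epsilon\to0$ and $h^{2k}/\epsilon\to0$. At the critical scaling, subsequences converge to the solution of a different control problem, whose cost contains a local regularization of order $k+1$ created by the meshes. For smooth optimal states and adjoints, suitable choices of $\epsilon$ give the orders $2k^2/(3k-1)$, $2k(2k+1)/(6k+1)$, and $2k(k+1)/(3k+2)$ in the three cases, on all shape-regular meshes, up to a logarithm for Neumann control with $k=1$. There are smooth data and quasi-uniform meshes for which no choice of $\epsilon$ improves these orders.

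**Key words.** Optimal control, least-squares methods, penalty methods, locking, finite element methods, sharp error estimates

**AMS subject classifications.** 65N30, 65N15, 49J20, 49J45

## 1. Introduction.

A constraint given by a partial differential equation can be removed from an optimization problem by adding its least-squares residual, with a large weight $1/\epsilon$, to the cost. For linear-quadratic problems, the discrete systems that result are symmetric and positive definite, contain no adjoint variable, and require no inf-sup condition. This approach has been used with finite elements [13], in inverse problems [20], and with neural networks [23].

Bochev and Gunzburger [5] compared it with six other discretizations. For spaces with approximation order $h^q$, they obtained the error bound $C(\epsilon+h^q/\epsilon)$, and hence the order $q/2$. They pointed out that an upper bound cannot determine what happens as $\epsilon\to0$. Three questions remain:

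- for which $\epsilon$ the method locks;
- what it computes when it locks; and
- how accurate it is when $\epsilon$ is chosen well.

Later least-squares methods obtain optimal estimates by retaining an adjoint or a multiplier [10, 11]. Large penalties are also harmless if the discrete constraint is uniformly inf-sup stable [9], or if it is satisfied exactly by accurate discrete functions [22]. Neither mechanism is available for a state equation on whose interior the control does not act. General notions of locking were introduced in [2], and the balancing of penalty and discretization errors goes back to [1, 8]. To our knowledge, the three questions have not been answered for an elliptic boundary control problem.

We answer them for three standard boundary control problems for $-\Delta\phi+\phi=g$ on a convex polytope, discretized by the usual first-order least-squares elements of order $k$.

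- For $g=0$, a nonzero optimal control, and quasi-uniform meshes, the locking threshold is $\epsilon\sim h^{2k}$. No extra smoothness of the solution is required (Theorem 6.2).
- At this threshold, the discrete solutions converge along a subsequence to the minimizer of the original cost plus a local quadratic functional of derivatives of orders $k$ and $k+1$ (Theorem 6.1). The meshes need not have any structure.
- For smooth solutions, the best order that can be guaranteed on all quasi-uniform meshes is the number $r$ in (4.7), up to a logarithm in one case (Theorems 4.2 and 5.1). Except in that case, $r$ lies strictly between $2k/3$ and $k$.

All three results use a commutator estimate for the projection onto the discrete residuals. Its proof follows the superapproximation technique of [4, 17]. The view of locking as an added stiffness is familiar for beam and shell elements [16], and our passage to the limit follows the pattern of $\Gamma$-convergence [6].

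In §2, we describe the problems and the spaces. In §3, we localize least-squares approximations of the state equation. Upper and lower error bounds are proved in §§4 and 5, and locking is treated in §6. In §7, we compare the resulting orders and state the limits of the analysis.

## 2. The model control problems and their penalization.

**2.1. The abstract setting.** Let $V$ and $Y$ be Hilbert spaces; the norm and inner product of $Y$ carry no subscript. Let $B:V\to Y$ be bounded, and assume that its restriction to a closed subspace $V_0$ is an isomorphism onto $Y$. With $Z=\ker B$, we then have $V=Z\oplus V_0$. The corresponding projection onto $Z$ is denoted by $H$.

Let $a(\cdot,\cdot)$ be a bounded, symmetric, nonnegative bilinear form on $V$ that is coercive on $Z$. Given $F\in V^*$ and $G\in Y$, we minimize

$$
\mathcal J(v)=\tfrac12a(v,v)-F(v)\qquad\text{subject to}\qquad Bv=G. \tag{2.1}
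$$

The solution $u$ and its multiplier $\lambda\in Y$ satisfy

$$
a(u,v)+(\lambda,Bv)=F(v)\qquad\forall\,v\in V. \tag{2.2}
$$

The problems of [5] have this form, with $V$ the product of the state and control spaces and $V_0$ the subspace on which the control vanishes.

For $0<\epsilon\le1$ and a finite-dimensional space $V^h\subset V$, the *penalty approximation* $u_\epsilon^h$ is the minimizer over $V^h$ of

$$
\mathcal J_\epsilon(v)=\mathcal J(v)+\frac1{2\epsilon}\|Bv-G\|^2. \tag{2.3}
$$

This is Method 3 of [5]. We set

$$
\mathcal A_\epsilon(v,w)=a(v,w)+\epsilon^{-1}(Bv,Bw),\qquad \|v\|_\epsilon^2=\mathcal A_\epsilon(v,v).
$$

The splitting $V=Z\oplus V_0$ gives $c\|v\|_V\le\|v\|_\epsilon\le C\epsilon^{-1/2}\|v\|_V$. Throughout, $c$ and $C$ are positive constants independent of $h$ and $\epsilon$.

Let $V_0^h=V^h\cap V_0$, and let $Q$ be the orthogonal projection of $Y$ onto $(BV_0^h)^\perp$. The space

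$$
Z^h=\{y\in V^h:\ QBy=By\}
$$

consists of the discrete least-squares solutions of the homogeneous state equation.

**2.2. Three boundary control problems.** Let $\Omega\subset\mathbb R^d$, $d=2$ or $3$, be a bounded convex polytope with boundary $\Gamma$, and let $\delta(x)=\operatorname{dist}(x,\Gamma)$. We write $\|\cdot\|_s$ for the $H^s(\Omega)$ norm and $\|\cdot\|_T$ for the $L^2(T)$ norm.

Let $X=H^1(\Omega)\times H(\operatorname{div};\Omega)$ and $Y=L^2(\Omega)^{d+1}$. For $v=(\phi,\sigma)\in X$, define

$$
Bv=(\sigma-\nabla\phi,\ \phi-\operatorname{div}\sigma),\qquad G=(0,g),\qquad V_0=\{v\in X:\ \sigma\cdot n=0\}.
$$

Integration by parts gives $\|Bv\|=\|v\|_X$ on $V_0$. Solvability of the Neumann problem shows that $B$ maps $V_0$ onto $Y$.

The control is a boundary value $\gamma v$ in a space $\Theta$. We consider the following cases, each with an associated index $t$:

$$
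\begin{array}{llll}
\text{(N)}&\gamma v=\sigma\cdot n,&\Theta=L^2(\Gamma),&t=1/2,\\
\text{(E)}&\gamma v=\phi|_\Gamma,&\Theta=H^{1/2}(\Gamma),&t=0,\\
\text{(D)}&\gamma v=\phi|_\Gamma,&\Theta=L^2(\Gamma),&t=-1/2.
\end{array}
$$

Let $Z=\{z\in H^{1+t}(\Omega):\Delta z=z\}$, where $z$ is identified with the pair $(z,\nabla z)$. We use the known fact that, on a bounded Lipschitz domain, $\gamma$ is an isomorphism of $Z$ onto $\Theta$. This is elementary for $t=0$; for $t=\pm1/2$, see [3, 14, 15].

We take $V=Z\oplus V_0$, with $B=0$ on $Z$, and use the norm

$$
\|v\|_V^2=\|\gamma v\|_\Theta^2+\|Bv\|^2\ \simeq\ \|Hv\|_{1+t}^2+\|Bv\|^2.
$$

This space contains every $v\in X$ with $\gamma v\in\Theta$. In cases (N) and (E), its norm is equivalent to $\|v\|_X+\|\gamma v\|_\Theta$. In all cases we have the identity of Prager–Synge type [18]

$$
\|v-Hv\|_X=\|Bv\|. \tag{2.4}
$$

Given $\widehat\phi,g\in L^2(\Omega)$ and $\alpha>0$, the cost is, up to an additive constant,

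$$
\mathcal J(v)=\tfrac12\|\phi-\widehat\phi\|_0^2+\tfrac\alpha2\|\gamma v\|_\Theta^2.
$$

The assumptions of §2.1 then hold. Testing (2.2) with $(0,\tau)$, $\tau\in C_c^\infty(\Omega)^d$, shows that

$$
\lambda=(-\nabla p,p)=B(p,0) \tag{2.5}
$$

for some $p\in H^1(\Omega)$, the *adjoint state*.

REMARK 2.1. The control may instead be kept as a separate unknown $\theta\in\gamma V^h$, with $\|\gamma v-\theta\|_\Theta^2$ included in the residual. Eliminating $\theta$ then gives (2.3) with $\alpha$ replaced by $\alpha/(1+\alpha\epsilon)$.

**2.3. Finite element spaces.** We use conforming, shape-regular simplicial meshes with $h=\max_Th_T\le1/2$. A family is *quasi-uniform* if also $h_T\ge ch$. Constants may depend on shape regularity, but they depend on quasi-uniformity only where it is assumed.

For $k\ge1$, let $V^h$ be the product of the continuous piecewise polynomials of degree $k$ and the Raviart–Thomas space with local shape functions $RT_{k-1}=P_{k-1}^d+xP_{k-1}$. We put

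$$
m=k-t,\qquad \langle z\rangle(x)=\sum_{j\le k+1}|D^jz(x)|.
$$

Interior regularity gives

$$
\|\delta^m\langle z\rangle\|_0\le C\|z\|_{1+t}\qquad\forall\,z\in Z. \tag{2.6}
$$

To see this, apply Caccioppoli's inequality repeatedly on the balls of a Whitney covering and sum. For $t=\pm1/2$, the first step uses the fractional Poincaré inequality for $D^{t+1/2}z\in H^{1/2}(\Omega)$.

Let $I^h$ denote Lagrange interpolation in the first component and Raviart–Thomas interpolation in the second. For $v=(\phi,\nabla\phi)$ with $\phi\in C^{k+2}(\overline T)$, the interpolation errors in $\phi$, $\nabla\phi$, $\sigma$, and $\operatorname{div}\sigma$ are bounded pointwise on $\overline T$ by

$$
Ch_T^k\max_T\big(|D^{k+1}\phi|+|D^k\Delta\phi|\big). \tag{2.7}
$$

In particular, $\|v-I^hv\|_V\le Ch^k$ if these maxima are uniformly bounded.

Let $e_T(\phi)=\min_{\pi\in P_k}\|\nabla(\phi-\pi)\|_T$. Scaling gives

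$$
ce_T(\phi)\le h_T^k\|D^{k+1}\phi\|_T\le C\big(e_T(\phi)+h_T^{k+1}\|D^{k+2}\phi\|_T\big). \tag{2.8}
$$

The second inequality is the estimate for intermediate derivatives, applied to $\nabla(\phi-\pi)$. By (2.4),

$$
\sum_Te_T(Hv^h)^2\le\|Bv^h\|^2\qquad\forall\,v^h\in V^h. \tag{2.9}
$$

Finally, for $v=(\phi,\sigma)\in X$, let

$$
E_T(v)^2=\min_{P_k}\|\phi-\pi\|_{H^1(T)}^2+\min_{RT_{k-1}}\|\sigma-\pi\|_T^2+\min_{P_{k-1}}\|\operatorname{div}\sigma-\pi\|_T^2.
$$

There is an operator $\Pi^h:V_0\to V_0^h$ such that

$$
\|v-\Pi^hv\|_{X(T)}\le C\sum_{\overline{T'}\cap\overline T\ne\emptyset}E_{T'}(v). \tag{2.10}
$$

For $\sigma$, one takes the local commuting projector of [7]. For $\phi$, one averages the nodal values of the elementwise best gradient approximations that preserve the element means; see [21].

## 3. Localization of least-squares approximations of the constraint equations.

We first show that $Q$ almost commutes with multiplication by smooth functions.

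LEMMA 3.1. *For $\chi\in C^2(\overline\Omega)$ and $f\in Y$,*

$$
\|Q(\chi f)-\chi Qf\|\le Ch\|\nabla\chi\|_{W^{1,\infty}}\|f\|. \tag{3.1}
$$

*Proof.* We may assume that $\|\nabla\chi\|_{W^{1,\infty}}\le1$. With $P=I-Q$, the commutator equals $Q\chi P-(Q\chi P)^*$. It therefore suffices to prove $\|Q\chi Bv\|\le Ch\|v\|_X$ for $v=(\phi,\sigma)\in V_0^h$.

Let $(\psi,\tau)\in V_0$ solve

$$
B(\psi,\tau)=(\phi\nabla\chi,\ \nabla\chi\cdot\sigma).
$$

Then $\widetilde v=\chi v+(\psi,\tau)$ belongs to $V_0$ and satisfies $B\widetilde v=\chi Bv$.

We have $\|(\psi,\tau)\|_X\le C\|v\|_X$, $\tau\cdot n=0$, and $\operatorname{curl}\tau=\nabla\phi\times\nabla\chi$. On a convex domain, the $H^1$ norm of a field with zero normal trace is bounded by the $L^2$ norms of the field, its divergence, and its curl [12, Chapter I, §3]. Since $\nabla\psi=\tau-\phi\nabla\chi$, it follows that

$$
\|\tau\|_1+\|\psi\|_2\le C\|v\|_X.
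$$

Also, $\operatorname{div}(\chi\sigma+\tau)=\chi\operatorname{div}\sigma+\psi$.

Fix $x_T\in T$, and let $\phi_T$ be the mean of $\phi$ on $T$. Approximate $\chi\sigma$ and $\chi\operatorname{div}\sigma$ by freezing $\chi$ at $x_T$. Approximate $\chi\phi$ by $\chi(x_T)\phi+\phi_T\nabla\chi(x_T)\cdot(x-x_T)$. This yields

$$
E_T(\widetilde v)\le Ch\big(\|v\|_{X(T)}+\|\psi\|_{H^2(T)}+\|\tau\|_{H^1(T)}\big).
$$

By (2.10), $\|Q\chi Bv\|\le\|B(\widetilde v-\Pi^h\widetilde v)\|\le Ch\|v\|_X$. □

For a length $\ell\ge h$, we introduce the weight $\omega=1+\delta/\ell$.

COROLLARY 3.1. *For $0\le s\le1$, we have $\|\omega^sQf\|\le C\|\omega^sf\|$, with $C$ independent of $\ell\ge h$.*

*Proof.* By convexity, $\delta=\min_i\delta_i$, where the affine function $\delta_i$ is the distance to the hyperplane of the $i$th face. Let $\omega_i=1+\delta_i/\ell$. By (3.1), the operator

$$
\omega_i^{-1}Q\omega_i=Q+\ell^{-1}\omega_i^{-1}(Q\delta_i-\delta_iQ)
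$$

has norm at most $1+Ch/\ell$. Since $\omega^{-1}=\max_i\omega_i^{-1}$, summing over the faces gives $\|\omega^{-1}Qf\|\le C\|\omega^{-1}f\|$. Taking adjoints proves the case $s=1$. The other cases follow by interpolation with $s=0$. □

The next result bounds the residual of a discrete least-squares solution away from the boundary.

PROPOSITION 3.1. *Let $y\in Z^h$, $\ell\ge h$, and $0\le s\le1$. Then,*

$$
\|\omega^sBy\|^2\le C\|By\|^2+C\sum_{\operatorname{dist}(T,\Gamma)\ge\ell}h_T^{2k}\big\|(\delta/\ell)^s\langle Hy\rangle\big\|_T^2. \tag{3.2}
$$

*If also $s\le m$, then*

$$
\|\omega^sBy\|\le C\big(\|By\|+h^k\ell^{-m}\|Hy\|_{1+t}\big). \tag{3.3}
$$

*Proof.* Let $y_0=y-Hy\in V_0$, so that $By=QB(y_0-\Pi^hy_0)$. The weight varies by a bounded factor on each element patch. Corollary 3.1 and (2.10) therefore give

$$
\|\omega^sBy\|^2\le C\sum_T\big(\max_T\omega\big)^{2s}E_T(y_0)^2.
$$

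If $\operatorname{dist}(T,\Gamma)<\ell$, then $\omega\le3$ on $T$. For these elements we use $E_T(y_0)\le\|y_0\|_{X(T)}$ and (2.4). For the others, since $y\in V^h$ and $\Delta Hy=Hy$,

$$
E_T(y_0)=E_T(Hy)\le Ch_T^k\|\langle Hy\rangle\|_T.
$$

This proves (3.2). On the latter elements $(\delta/\ell)^s\le(\delta/\ell)^m$ if $s\le m$, so (3.3) follows from (2.6). □

## 4. Error estimates for the penalized problem.

**4.1. Arbitrary conforming spaces.** In this subsection, only the assumptions of §2.1 are used. Let $\mathcal R$ be the $\mathcal A_\epsilon$-orthogonal projection onto $V^h$. We treat $u_\epsilon^h-\mathcal Ru$ and $u-\mathcal Ru$ separately.

LEMMA 4.1. *For every $w^h\in V^h$,*

$$
\begin{aligned}
\|u_\epsilon^h-\mathcal Ru\|_V&\le C\big(\epsilon\|w^h\|_V+\sqrt\epsilon\,\|\lambda-Bw^h\|\big),\\
\epsilon|(\lambda,Bw^h)|&\le C\|u-u_\epsilon^h\|_V\|w^h\|_V.
\end{aligned} \tag{4.1}
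$$

*Proof.* By (2.2) and (2.3), $\mathcal A_\epsilon(u_\epsilon^h-u,v)=(\lambda,Bv)$ for all $v\in V^h$. Taking $v=w^h$ gives the second estimate. The function $b=u_\epsilon^h-\mathcal Ru-\epsilon w^h\in V^h$ satisfies

$$
\mathcal A_\epsilon(b,v)=(\lambda-Bw^h,Bv)-\epsilon a(w^h,v).
$$

Taking $v=b$ gives the first estimate. □

LEMMA 4.2. *Let $v\in V$, $v^h\in V^h$, and $\rho=v-v^h$. There are $y\in Z^h$ and $y^0\in V_0^h$ such that*

$$
v-\mathcal Rv=\rho-y-y^0,\qquad \|y^0\|_V\le C\|\rho\|_V, \tag{4.2}
$$

*and*

$$
\|y\|_\epsilon^2\le C\|\rho\|_V^2+\frac2\epsilon(B\rho,By). \tag{4.3}
$$

*Proof.* Define $y^0\in V_0^h$ by $By^0=(I-Q)B\mathcal R\rho$, and let $y=\mathcal R\rho-y^0$. Then $y\in Z^h$ and

$$
\|y^0\|_V\le C\|B\mathcal R\rho\|\le C\sqrt\epsilon\,\|\rho\|_\epsilon\le C\|\rho\|_V.
$$

Since $(By^0,By)=0$, we have $\|y\|_\epsilon^2=a(\rho-y^0,y)+\epsilon^{-1}(B\rho,By)$. Young's inequality gives (4.3). □

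THEOREM 4.1. *Let $\eta_h$ be the smallest number such that $\|By\|\le\eta_h\|y\|_V$ on $Z^h$. Suppose that $u$, and some $w\in V$ with $Bw=\lambda$, are within distance $Ch^q$ of $V^h$. Then,*

$$
\|u-u_\epsilon^h\|_V\le C\Big(\epsilon+h^q+\min\big\{\epsilon^{-1/2},\eta_h/\epsilon\big\}h^q\Big). \tag{4.4}
$$

*Thus, $\epsilon=h^{2q/3}$ gives the order $2q/3$. If $\eta_h\le Ch^q$, then $\epsilon=h^q$ gives the full order $q$.*

*Proof.* Apply Lemma 4.2 to a best approximation of $u$, and insert $\|By\|\le C\min\{\sqrt\epsilon,\eta_h\}\|y\|_\epsilon$ in (4.3). Then use (4.1) with a best approximation of $w$. □

The first alternative in (4.4) is the classical energy argument; compare [1, 8]. The condition $\eta_h\le Ch^q$ holds, for example, if there are finitely many design parameters and the state produced by each can be approximated to order $q$.

**4.2. Boundary control.** We return to §§2.2 and 2.3. Let $p^h$ be the $H^1$ projection of $p$ onto the Lagrange space. By (2.5), taking $w^h=(p^h,0)$ in (4.1) gives

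$$
\|u_\epsilon^h-\mathcal Ru\|_V\le C(\epsilon+h^{2k})\qquad\text{if }p\in H^{k+1}(\Omega), \tag{4.5}
$$

and

$$
\|u-u_\epsilon^h\|_V\ge c\epsilon\qquad\text{if }p\ne0\text{ and }h\text{ is small enough}. \tag{4.6}
$$

Define

$$
\beta=\frac12+\frac1{4m},\qquad r=\frac{2k\beta}{1+\beta}=\frac{2k(2m+1)}{6m+1}. \tag{4.7}
$$

We call problem (N) with $k=1$ the *borderline case*. There, $m=1/2$ and $\beta=r=1$. In every other case, $m\ge1$ and $2k/3<r<k$.

THEOREM 4.2. *Assume that the optimal state belongs to $C^{k+2}(\overline\Omega)$ and that $p\in H^{k+1}(\Omega)$. Then, on shape-regular meshes and for $h^{2k}\le\epsilon\le1$,*

$$
\|u-u_\epsilon^h\|_V\le C\bigg(\epsilon+\Big(\frac{h^{2k}}\epsilon\Big)^\beta\bigg). \tag{4.8}
$$

*In particular, $\epsilon=h^r$ gives the bound $Ch^r$. In the borderline case, both bounds are to be multiplied by $|\log h|^{1/2}$.*

*Proof.* Choose

$$
s=\min\{1,m\},\qquad \ell=\max\big\{h,(h^{2k}/\epsilon)^{1/(2m)}\big\}.
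$$

Then $h^k\ell^{-m}\le\sqrt\epsilon$, so (3.3) gives

$$
\|\omega^sBy\|\le C\sqrt\epsilon\,\|y\|_\epsilon\qquad\forall\,y\in Z^h. \tag{4.9}
$$

Apply Lemma 4.2 with $\rho=u-I^hu$, and use $(B\rho,By)\le\|\omega^{-s}B\rho\|\,\|\omega^sBy\|$. We obtain

$$
\|u-\mathcal Ru\|_V\le C\big(h^k+\epsilon^{-1/2}\|\omega^{-s}B\rho\|\big). \tag{4.10}
$$

By (2.7), $|B\rho|\le Ch^k$ pointwise. Moreover,

$$
\int_\Omega\omega^{-2}\le C\ell,\qquad \int_\Omega\omega^{-1}\le C\ell|\log h|.
$$

The last term of (4.10) is therefore at most $Ch^k(\ell/\epsilon)^{1/2}$, with the additional factor $|\log h|^{1/2}$ when $s=1/2$.

If $\ell=(h^{2k}/\epsilon)^{1/(2m)}$, then $h^k(\ell/\epsilon)^{1/2}=(h^{2k}/\epsilon)^\beta$. Otherwise, $\ell=h$ and $\epsilon>h^{2t}\ge h$, so this quantity is at most $h^k$. Finally,

$$
h^k\le\epsilon+h^{2k}/\epsilon\le\epsilon+(h^{2k}/\epsilon)^\beta,
$$

and (4.5) completes the proof. □

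For low-order Neumann control, mild refinement near the boundary removes the loss of order.

PROPOSITION 4.1. *Consider problem* (N) *with $k=1$ or $2$, under the assumptions of Theorem 4.2. Suppose that*

$$
h_T\le Ch\big(h+\operatorname{dist}(T,\Gamma)\big)^\mu\qquad\text{for some }\mu>\frac{k-1}{2k}.
$$

*Then, $\epsilon=h^k$ gives $\|u-u_\epsilon^h\|_V\le Ch^k$.*

*Proof.* Take $\ell=h$ and $s=k/2$. Since $k\mu+k/2>m$, (2.6) bounds the sum in (3.2) by $Ch^k\|Hy\|_{3/2}^2$. Hence (4.9) and (4.10) hold. Since $k\mu-k/2>-1/2$, (2.7) gives

$$
\|\omega^{-s}B\rho\|\le Ch^{3k/2}\big\|(h+\delta)^{k\mu-k/2}\big\|_0\le Ch^{3k/2}.
$$

Now use (4.10) and (4.5). □

In both dimensions, one may choose $\mu<1/d$. Then $\delta^{-d\mu}$ is integrable, and the grading can be achieved with $O(h^{-d})$ elements.

## 5. A lower bound valid for every penalty parameter.

THEOREM 5.1. *Fix $\Omega$, $\alpha$, $k$, and one of the problems* (N), (E), (D). *There are data for which the optimal state and adjoint belong to $C^\infty(\overline\Omega)$, and a quasi-uniform sequence of meshes with $h\to0$, such that*

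$$
\inf_{0<\epsilon\le1}\|u-u_\epsilon^h\|_V\ge ch^r. \tag{5.1}
$$

The meshes are coarser, by a fixed factor, on a row of small discs or tubes near the boundary. An oscillating control can make the state nearly polynomial on these sets. We show that the penalty forces an error of the size of that oscillation.

*Proof.* **Step 1. The data.** Choose coordinates and $R>0$ so that $\Omega\subset\{x_d>0\}$ and $\Omega$ coincides with this half-space in $|x|<3R$. Let $\xi=x_1+ix_d$. Let $\chi$ be a smooth radial cutoff equal to one for $|x|\le R$ and to zero for $|x|\ge2R$. Set

$$
\phi=\chi\,\frac{\operatorname{Re}(c_0\xi^{k+1})}{(k+1)!},
$$

where $c_0=1$ in case (N) and $c_0=i$ otherwise. This function is even in $x_d$ in the first case and odd in the others. Hence $u=(\phi,\nabla\phi)$ satisfies $\gamma u=0$.

Choose $0\ne p\in C_c^\infty(\Omega)$, and put $g=\phi-\Delta\phi$ and $\widehat\phi=\phi+p-\Delta p$. Integration by parts verifies (2.2) with $\lambda$ given by (2.5). Thus, $u$ is optimal.

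In the borderline case, (5.1) follows on any quasi-uniform family from (2.8), because the $V$ norm controls the $H^1$ error in $\phi$. From now on, $m\ge1$.

**Step 2. An oscillating solution.** Let $L=h^{4k/(6m+1)}$. Then,

$$
h/L\to0,\qquad L^{m+1/2}=h^r,\qquad h^rL^{2m}=h^{2k}. \tag{5.2}
$$

The function

$$
z=-\operatorname{Re}\Big(c_0(-iL)^{k+1}\exp\big(1+ix_1/L-x_d\sqrt{1+L^{-2}}\big)\Big)
$$

satisfies $\Delta z=z$ and $|D^jz|\le C_jL^{k+1-j}e^{-x_d/L}$. Integration, followed by interpolation between integer Sobolev norms, gives

$$
\|z\|_{1+t}\le CL^{m+1/2}=Ch^r. \tag{5.3}
$$

Let $0<\vartheta\le1/4$ be a number to be fixed below. All constants in Steps 2–5 are independent of $\vartheta$, and $h$ is taken sufficiently small depending on $\vartheta$. With $\xi_j=2\pi Lj+iL$, $j\in\mathbb Z$, define

$$
\begin{aligned}
S&=\{x:\ |x|<R/2,\ \min_j|\xi-\xi_j|<\vartheta L\},\\
S^*&=\{x:\ |x|<R,\ \min_j|\xi-\xi_j|<2\vartheta L\}.
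\end{aligned}
$$

Both sets have measure comparable to $\vartheta^2L$, and $\delta\ge L/2$ on $S^*$.

Replacing $\sqrt{1+L^{-2}}$ by $1/L$ changes $D^{k+1}z$ by $O(L^2)$ on $S^*$. After this replacement, $\phi+z$ is there the real part of a holomorphic function of $\xi$ whose derivative of order $k+1$ is $c_0(1-e^{1+i\xi/L})$. This derivative vanishes at every $\xi_j$. Also, $D^k\Delta(\phi+z)=D^kz=O(L)$ on $S^*$. Consequently,

$$
|D^{k+1}(\phi+z)|+|D^k\Delta(\phi+z)|\le C\vartheta,\qquad |D^{k+1}z|\ge c\qquad\text{on }S^*. \tag{5.4}
$$

The first left-hand side in (5.4) is bounded by $C$ throughout $\Omega$.

**Step 3. The meshes.** Begin with a uniform bisection refinement of a fixed admissible initial mesh, with diameters between $ch$ and $h$. Repeatedly bisect every element that is not contained in $S^*$ and has diameter greater than $\vartheta^3h$, restoring conformity each time.

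We use the following properties of bisection [19]. Shape regularity depends only on the initial mesh. An element created while refining $T$ has generation at most one more than that of $T$, and its distance from $T$ is at most a constant times its own diameter.

Since $\operatorname{dist}(S,\Omega\setminus S^*)\ge\vartheta L\gg h$, the final mesh has three properties:

- elements meeting $S$ lie in $S^*$ and have $h_T\ge ch$;
- elements not contained in $S^*$ have $h_T\le\vartheta^3h$; and
- all elements have $h_T\ge c\vartheta^3h$.

For fixed $\vartheta$, these meshes are quasi-uniform, with largest diameter comparable to $h$.

**Step 4. The residual.** Assume that $\epsilon\le\vartheta^3h^r$. Apply Lemma 4.2 with $v=u$ and $v^h=I^h(u+z)$. Then $\rho=\rho'-z$, where $\rho'=(u+z)-I^h(u+z)$. By (2.7) and (5.3),

$$
\|\rho'\|_V\le Ch^k,\qquad \|\rho\|_V\le Ch^r,\qquad B\rho=B\rho'.
$$

Let $y$ be the function given by that lemma, and set $\zeta=z+Hy$. Applying $H$ to (4.2) gives $H(u-\mathcal Ru)=H\rho'-\zeta$. Therefore,

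$$
\|u-\mathcal Ru\|_V\ge c\|\zeta\|_{1+t}-Ch^k. \tag{5.5}
$$

We claim that $\|\zeta\|_{1+t}\ge c\vartheta h^r$ if $\vartheta$ is small. In proving this, we may assume that $\|\zeta\|_{1+t}\le h^r$, and hence that $\|Hy\|_{1+t}\le CL^{m+1/2}$.

Use the weight $\omega$ with $\ell=L/\vartheta$. By (2.7), (5.4), and Step 3,

$$
\nu^2:=\|\omega^{-1}B\rho\|^2\le C\big(h^{2k}\vartheta^2|S^*|+(\vartheta^3h)^{2k}\ell\big)\le C\vartheta^4h^{2k}L.
$$

Multiply (4.3) by $\epsilon$, use (3.3) with $s=1$, and apply Young's inequality. With (5.2), this gives

$$
\begin{aligned}
\|By\|^2&\le C\big(\epsilon\|\rho\|_V^2+\nu^2+\nu h^k\ell^{-m}\|Hy\|_{1+t}\big)\\
&\le C(\vartheta^3+\vartheta^4+\vartheta^{2+m})h^{2k}L\le C\vartheta^3h^{2k}L.
\end{aligned} \tag{5.6}
$$

**Step 5. The error.** In the following sums, $T$ ranges over the elements meeting $S$. By (2.8), (5.4), and $|D^{k+2}z|\le C/L$,

$$
\Big(\sum e_T(z)^2\Big)^{1/2}\ge ch^k|S|^{1/2}\ge c\vartheta h^kL^{1/2}.
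$$

On the other hand, $z=\zeta-Hy$. Thus, (2.6), (2.8), (2.9), and (5.6) give

$$
\Big(\sum e_T(z)^2\Big)^{1/2}\le Ch^kL^{-m}\|\zeta\|_{1+t}+C\vartheta^{3/2}h^kL^{1/2}.
$$

For small $\vartheta$, these two inequalities prove the claim. By (5.5) and (4.5),

$$
\|u-u_\epsilon^h\|_V\ge(c\vartheta-C\vartheta^3)h^r-Ch^k.
$$

Now fix $\vartheta$ sufficiently small. Since $r<k$, the required bound follows for $\epsilon\le\vartheta^3h^r$. For all larger $\epsilon$, it follows from (4.6). □

REMARK 5.1. Since $r/k\to2/3$ as $k\to\infty$, the fraction $2/3$ in Theorem 4.1 cannot be increased for the class of problems in §2.1.

## 6. The locking limit.

In this section, $g=0$, the target $\widehat\phi\in L^2(\Omega)$ is arbitrary, and the meshes form an arbitrary quasi-uniform sequence with $h\to0$. We write

$$
Z_{k+1}=Z\cap H^{k+1}(\Omega),\qquad Z_\infty=Z\cap C^\infty(\overline\Omega),\qquad \mathsf Dz=(D^{k+1}z,D^kz).
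$$

The space $Z_\infty$ is dense in both $Z$ and $Z_{k+1}$. Indeed, place the origin inside $\Omega$ and let $z_\tau(x)=z(\tau x)$ for $\tau<1$. These functions are smooth on $\overline\Omega$, converge to $z$ in the relevant norm as $\tau\to1$, and satisfy $(1-\Delta)z_\tau=(1-\tau^2)z_\tau$. It suffices to subtract $(1-\tau^2)(1-\Delta)^{-1}\mathcal Ez_\tau$, where $\mathcal E$ is Stein's extension operator and the inverse is taken on $\mathbb R^d$.

**6.1. The functional created by the meshes.**

LEMMA 6.1. *There are a subsequence of the meshes and a bounded, measurable, symmetric, positive semidefinite matrix field $M$ such that*

$$
\mathcal M(z)=\int_\Omega M\,\mathsf Dz\cdot\mathsf Dz\,dx
$$

*has the following properties, along this or any further subsequence.*

(i) *For $z\in Z_\infty$, there are $v^h\in V^h$ with $v^h\to z$ in $V$ and $h^{-2k}\|Bv^h\|^2\to\mathcal M(z)$.*

(ii) *If $v^h\in V^h$, $v^h\rightharpoonup z$ in $V$, and $\|Bv^h\|=O(h^k)$, then $z\in Z_{k+1}$ and $\liminf h^{-2k}\|Bv^h\|^2\ge\mathcal M(z)$.*

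(iii) *For $z\in Z_{k+1}$, we have $c\|D^{k+1}z\|_0^2\le\mathcal M(z)\le C\|z\|_{k+1}^2$.*

*Proof.* Let $z\in Z$ be smooth on $\overline T$. For $x\in T$,

$$
BI^hz(x)=h^kb_h(x)\mathsf Dz(x)+O\big(h^{k+1}\|z\|_{C^{k+2}(\overline T)}\big), \tag{6.1}
$$

where the matrix function $b_h$ depends only on the mesh and satisfies $|b_h|\le C$. To verify this, expand $z$ at $x$ in the expression $B(I^hz-z)$. Its first component vanishes for polynomials of degree $k$, so its leading term depends only on $D^{k+1}z(x)$. By the commuting property of Raviart–Thomas interpolation and $\Delta z=z$, its second component is $z-\pi_Tz+O(h^{k+1})$. Here $\pi_T$ is the $L^2(T)$ projection onto $P_{k-1}$, so the leading term depends only on $D^kz(x)$.

Apply $Q$ to each column of $b_h$, and call the result $q_h$. Along a subsequence, $q_h^Tq_h\,dx$ converges weakly to a positive semidefinite matrix measure on $\overline\Omega$. By Lemma 3.1,

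$$
\limsup\|\chi q_h\|\le\limsup\|\chi b_h\|\le C\|\chi\|_0\qquad\forall\,\chi\in C^2(\overline\Omega).
$$

Hence the limit has a bounded density $M$. Another application of Lemma 3.1 gives, for every vector function $f\in C^2(\overline\Omega)$,

$$
\lim\|Q(b_hf)\|^2=\lim\|q_hf\|^2=\int_\Omega Mf\cdot f\,dx. \tag{6.2}
$$

For (i), let $y^0\in V_0^h$ satisfy $By^0=(I-Q)BI^hz$, and put $v^h=I^hz-y^0$. Then $\|v^h-z\|_V=O(h^k)$ and $Bv^h=QBI^hz$. Now use (6.1) and (6.2).

For (ii), note that $Bz=0$, and let $z_h=Hv^h$. By interior regularity, $z_h\to z$ with all derivatives on compact subsets of $\Omega$. Using (2.8), (2.9), and quasi-uniformity on such subsets, and then exhausting $\Omega$, we obtain

$$
\liminf h^{-k}\|Bv^h\|\ge c\|D^{k+1}z\|_0. \tag{6.3}
$$

In particular, $z\in Z_{k+1}$.

Take $\chi,\widetilde\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\widetilde\chi=1$ near the support of $\chi$. Define

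$$
y^h=\Pi^h\big(\widetilde\chi(v^h-I^hz_h)\big)\in V_0^h.
$$

By (2.4), (2.7), and (2.10), $\|y^h\|_X=O(h^k)$. For small $h$, (2.10) also shows that $y^h=v^h-I^hz_h$ on the elements meeting the support of $\chi$. Since $QBy^h=0$, Lemma 3.1 gives $\|Q\chi By^h\|=O(h^{k+1})$. Therefore,

$$
h^{-k}\|Bv^h\|\ge h^{-k}\|Q\chi Bv^h\|=\|Q(b_h\chi\mathsf Dz)\|+o(1).
$$

Using (6.2) and letting $\chi$ increase to one proves (ii).

The upper bound in (iii) follows from the boundedness of $M$. The lower bound follows from (i) and (6.3) on $Z_\infty$, and then by density on $Z_{k+1}$. □

**6.2. The limits of the discrete solutions.** For $0<\kappa<\infty$, let $u_\kappa$ be the solution of

$$
\min_{z\in Z_{k+1}}\Big\{\mathcal J(z)+\frac\kappa2\int_\Omega M\,\mathsf Dz\cdot\mathsf Dz\,dx\Big\}. \tag{6.4}
$$

It exists and is unique by Lemma 6.1(iii). We also set $u_0=u$ and $u_\infty=0$.

THEOREM 6.1. *Let $g=0$, and pass to the subsequence of quasi-uniform meshes given by Lemma 6.1. If $\epsilon\to0$ and $h^{2k}/\epsilon\to\kappa\in[0,\infty]$, then $u_\epsilon^h\to u_\kappa$ strongly in $V$. The subsequence and $M$ are independent of $\widehat\phi$, $\alpha$, and $\kappa$.*

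*Proof.* Comparison with the zero function shows that $u_\epsilon^h$ is bounded in $V$ and that $\|Bu_\epsilon^h\|^2\le C\epsilon$. Consider any weakly convergent subsequence. Its limit $z$ belongs to $Z$.

Suppose that $0<\kappa<\infty$. By Lemma 6.1, $z\in Z_{k+1}$, and for every $z'\in Z_\infty$,

$$
\begin{aligned}
\mathcal J(z)+\frac\kappa2\mathcal M(z)
&\le\liminf\mathcal J(u_\epsilon^h)+\liminf\frac1{2\epsilon}\|Bu_\epsilon^h\|^2\\
&\le\limsup\mathcal J_\epsilon(u_\epsilon^h)\le\mathcal J(z')+\frac\kappa2\mathcal M(z').
\end{aligned}
$$

By density, this holds for every $z'\in Z_{k+1}$, so $z=u_\kappa$. Taking $z'=z$ also shows that $\mathcal J(u_\epsilon^h)\to\mathcal J(z)$.

For $\kappa=0$, the same argument applies with the terms containing $\mathcal M$ omitted, using density in $Z$.

For $\kappa=\infty$, we have $\|Bu_\epsilon^h\|=o(h^k)$. By (6.3), $z$ is a polynomial. Since $\Delta z=z$, it is zero. Weak lower semicontinuity and $\mathcal J(u_\epsilon^h)\le\mathcal J(0)$ again give convergence of the costs.

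In each case, weak convergence and convergence of the costs imply $a(u_\epsilon^h-z,u_\epsilon^h-z)\to0$. Together with $Bu_\epsilon^h\to0$, this gives strong convergence. □

THEOREM 6.2. *Let $g=0$ and $u\ne0$, and let the meshes be quasi-uniform. Then, for all sufficiently small $h$ and all $0<\epsilon\le1$,*

$$
\|u-u_\epsilon^h\|_V\ge c\Big(\epsilon+\min\Big\{1,\frac{h^{2k}}\epsilon\Big\}\Big). \tag{6.5}
$$

*Moreover, as $h\to0$, we have $u_\epsilon^h\to u$ if and only if $\epsilon\to0$ and $h^{2k}/\epsilon\to0$.*

*Proof.* Suppose that $\lambda=0$. Compactly supported test functions in (2.2) then give $\phi=\widehat\phi$, and the test function $u$ gives $\gamma u=0$. This contradicts $0\ne u\in Z$. Hence $p\ne0$, and (4.6) applies.

The state is not a polynomial, so its derivatives of order $k+1$ do not all vanish on some interior ball. By interior regularity, (2.8), and (2.9), there is $c_1>0$ such that, for small $h$,

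$$
\|u-u_\epsilon^h\|_V\le c_1\quad\Longrightarrow\quad\|Bu_\epsilon^h\|\ge ch^k.
$$

Since $F(u)=a(u,u)$ and $u_\epsilon^h$ is bounded, we also have

$$
\epsilon^{-1}\|Bu_\epsilon^h\|^2=F(u_\epsilon^h)-a(u_\epsilon^h,u_\epsilon^h)\le C\|u-u_\epsilon^h\|_V.
$$

These facts prove (6.5), and with it the necessity of the two conditions. If the conditions hold, Theorem 6.1 shows that every subsequence has a further subsequence converging to $u$. This proves sufficiency. □

## 7. Concluding discussion.

**7.1. Comparison of the orders.** Table 1 lists the orders obtained with the best choice of $\epsilon$ for smooth solutions. The last three rows hold on all shape-regular meshes and cannot be improved on the class of quasi-uniform meshes.

TABLE 1. *Orders of the direct penalty method. The starred upper bound contains a factor $|\log h|^{1/2}$.*

| | general $k$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|
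| estimate of [5] | $k/2$ | $1/2$ | $1$ | $3/2$ |
| Theorem 4.1 | $2k/3$ | $2/3$ | $4/3$ | $2$ |
| problem (N) | $2k^2/(3k-1)$ | $1^*$ | $8/5$ | $9/4$ |
| problem (E) | $2k(2k+1)/(6k+1)$ | $6/7$ | $20/13$ | $42/19$ |
| problem (D) | $2k(k+1)/(3k+2)$ | $4/5$ | $3/2$ | $24/11$ |

The locking anticipated in [5] does occur for these problems. It begins at $\epsilon\sim h^{2k}$, whereas the estimate of [5] already stops guaranteeing convergence at $\epsilon\sim h^k$. Theorem 6.1 identifies its mechanism: the residual that the finite element space cannot remove acts as a regularization of order $k+1$, with weight $h^{2k}/\epsilon$. The loss of order can sometimes be avoided without changing the method, as Proposition 4.1 shows for Neumann control with $k\le2$.

**7.2. Limits of the analysis.** Apart from §4.1, the proofs concern the operator $-\Delta+1$, convex polytopes, and the spaces of §2.3. The upper bounds assume a smooth state and adjoint, which on a polytope restricts the data. The results of §6 need no such smoothness, but assume $g=0$.

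Theorem 5.1 is a worst-case statement, and particular mesh families may converge faster. We have not determined whether the logarithm in the borderline case is necessary, or whether Proposition 4.1 extends to $k\ge3$.
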